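# The Cubic Cost of Inferring Altruism by Regrouping Agents in Symmetric Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may work towards an outcome because it likes that outcome, or because its partners do. Villin and Dimitrakakis proposed to separate these motives by observing agents in different groups, and argued that one spare agent provides enough variety. We determine how many demonstrations this takes. Consider symmetric $n$-player Markov games with fixed state and action sets and a pool of $n+k$ agents. In *every* such game with $n$ large and $k\le c\sqrt n$, estimating all altruism levels to a small error $\varepsilon$ requires $\Omega(n^3\log n/(k^2\varepsilon^2))$ observed joint actions. The bound is a worst case over any fixed-radius neighbourhood of preferences and over the choice of equilibria. It holds at every fixed level of entropy regularisation, even when groups are chosen adaptively, and it extends to all $k\le n$ when strategic feedback is weak. A game with four states and two actions attains the bound, including the logarithm. With one spare agent, even the most favourable game therefore costs $n^3\log n$ observations.

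## 1 Introduction

Multi-Agent Inverse Reinforcement Learning (MAIRL) infers preferences from interaction. When agents care about each other, it has to recover two things: what each agent wants for itself, and how much weight it gives to everyone else.

Villin and Dimitrakakis [17] model this with an intrinsic reward and an altruism level per agent. They propose to disentangle the two by changing who plays with whom. Their identifiability theorem uses $n+1$ agents for an $n$-player game, and they describe the required regrouping as inexpensive. That analysis treats equilibrium policies as exactly known. It leaves open how large the differences between groups are, and hence whether a learner can detect them.

We show that in large symmetric games these differences are very small. An altruist who values its partners' average welfare is almost indistinguishable from an egoist who enjoys the states in which a typical group does well. Replacing one partner separates their action probabilities by about $n^{-3/2}$.

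This observation does not by itself give a lower bound. The other $n-1$ agents also react to a change of preferences, equilibrium feedback can amplify their reactions, and an adaptive learner can search for the most revealing groups. We control all three effects, and then show that the resulting bound is attained.

**Contributions.** Throughout, games are symmetric, and the state set, action set, discount and entropy parameter stay fixed as $n$ grows.

1. We construct a family of preferences with different altruism levels that explain the same policies almost equally well (Section 5.1). With one spare agent, the Policy Stability Gap of [17] is $O(n^{-2})$ on this whole family.
2. We prove a lower bound of order $n^3\log(n/\delta)/(k^2\varepsilon^2)$ for accuracy $\varepsilon$ and failure probability $\delta$ (Section 5.3). It applies to every game and every fixed-radius box of preferences, under worst-case equilibrium selection. It requires either $k\le c\sqrt n$ or weak feedback.
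3. We extend the bound to intrinsic rewards. For sufficiently stochastic agents, we also show that redesigning the dynamics cannot bring the cost with one spare agent below order $n^2\log n/\varepsilon^2$.
4. For every $k\le n$ and every entropy parameter, we construct a game and a box on which a non-adaptive learner matches the lower bound for altruism (Section 6).

## 2 Related Work

*Identifiability in inverse reinforcement learning* can be restored by observing an expert under several dynamics [4, 14]. Schlaginhaufen and Kamgarpour [16] show that rank conditions need a quantitative replacement when policies are estimated, and Kleine Buening et al. [10] choose the dynamics adaptively. The closest work is [17], whose model and regrouping strategy we study. It gives no finite-sample bounds. Our proofs do not rely on its identifiability results.

*Finite-sample MAIRL* has guarantees for feasible reward sets [8], and minimax rates for payoff sets [2], active Stackelberg learning [3] and inverse mean-field games [12]. Cao et al. [5] identify a common altruism parameter in a linear-quadratic mean-field game. These works do not address individual altruism levels or the dependence on group and pool size. Our lower bound also applies to each symmetric game, so it cannot be avoided by choosing a better environment from that class.

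*Peer effects* are hard to separate from individual effects [13]. In linear-in-means models, neighbourhood averages become nearly constant as neighbourhoods grow, which slows or prevents estimation [9, 11, 18]. Our confounding direction uses the same collinearity. Here, however, the averaged rewards are unobserved, and they act only through a dynamic equilibrium.

*Influence in large games* is of order $n^{-1/2}$ when players randomise and are treated symmetrically [1, 19]. We extend this known estimate to higher differences by a standard convolution argument, as in [15]. Equilibria of stochastic games are generically regular [6]. We need a quantitative statement that is uniform in $n$, and obtain it from a resolvent bound in the spirit of Carleman's inequality [7]. The final testing step combines the methods of Fano and Assouad [20].

## 3 Preliminaries

**Symmetric Markov games.** A rewardless game $\mathcal G=(\mathcal S,\mathcal A^n,\mathcal T,\gamma)$ has finite state and action sets and a discount $\gamma\in(0,1)$. It is *symmetric* if $\mathcal T(\cdot\mid s,\mathbf a)$ is unchanged when the entries of $\mathbf a$ are permuted. This is the player-permutation invariance of [17] for a shared state.

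**Policies.** A joint policy is $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ with $\pi_i:\mathcal S\to\Delta^{\mathcal A}$. It induces a state kernel $\mathcal T^{\boldsymbol\pi}$. We write $\mathcal T_i(s'\mid s,a)$ for the kernel that player $i$ faces when the others follow $\boldsymbol\pi_{-i}$. Fixing a reference action $a^1$, the *influence* of player $i$ is
$$D_i(s'\mid s,a)=\mathcal T_i(s'\mid s,a)-\mathcal T_i(s'\mid s,a^1).$$
Kernels act on functions of the state by summation over $s'$. We use $|\cdot|$ for the Euclidean norm on one player's policy and $\|\cdot\|$ for the Euclidean norm on joint policies. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Regularised values.** For an entropy parameter $\beta>0$, a reward $R(s,a)$ and a single-agent kernel $P$, let $\mathcal V(R,P)$ be the unique solution of
$$V(s)=\beta^{-1}\log\sum_a\exp\big(\beta R(s,a)+\beta\gamma PV(s,a)\big).$$
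The optimal regularised policy is the softmax of the exponents.

## 4 Problem Formulation

### 4.1 Altruism-Structured Rewards

The pool has $m=n+k$ agents, with $1\le k\le n$. A *group* $\mathbf g$ is a subset of size $n$, and its complement is the *bench*. Preferences are $\theta=(r_i,\lambda_i)_{i\le m}$. As in [17], agent $i\in\mathbf g$ receives
$$R_{\mathbf g,i}(s,\mathbf a)=r_i(s,a_i)+\mu_i\sum_{j\in\mathbf g\setminus i}r_j(s,a_j),\qquad \mu_i=\frac{\lambda_i}{n-1}.$$
Given a joint policy, define the partners' welfare, the effective reward and the value by
$$w_i(s)=\frac1{n-1}\sum_{j\in\mathbf g\setminus i}\langle\pi_j(\cdot\mid s),r_j(s,\cdot)\rangle,\qquad \bar R_i=r_i+\lambda_iw_i,\qquad V_i=\mathcal V(\bar R_i,\mathcal T_i).$$
Terms that depend only on the state cancel in a softmax, so the regularised best response is
$$\Phi_i(\boldsymbol\pi)(\cdot\mid s)=\operatorname{softmax}\big(\beta r_i(s,\cdot)+\beta\gamma D_iV_i(s,\cdot)\big).\tag{1}$$
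A Quantal Response Equilibrium (QRE) is a fixed point of $\Phi=(\Phi_i)_{i\in\mathbf g}$. One exists by Brouwer's theorem. We do not assume uniqueness. We write $J$ for the Jacobian of $\Phi$ on the tangent space of joint policies.

### 4.2 Objective

The learner knows $\mathcal G$ and $\beta$. It also knows that $\theta$ lies in a *box* $\Theta$, that is, a sup-norm ball of radius $\rho\in(0,1]$ whose centre has sup-norm at most $L$. An *instance* consists of some $\theta\in\Theta$ and one QRE for each group.

In each round, the learner adaptively picks a group and a state, and observes one joint action from that group's QRE. It can thus simulate trajectories at one observation per time step. Let $N^*(\varepsilon,\delta)$ be the smallest budget with which some learner achieves
$$\mathbb P\big(\max_i|\hat\lambda_i-\lambda_i|\le\varepsilon\big)\ge1-\delta\quad\text{on every instance.}$$

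All preferences below have sup-norm at most $L+1$, so $|\bar R_i|\le(L+2)^2$. Every entry of $\Phi_i$ and of $\operatorname{softmax}(\beta r_i)$ is then at least
$$p_{\min}=|\mathcal A|^{-1}\exp\big(-2\beta(L+2)^2/(1-\gamma)\big).$$
Let $\mathcal P$ be the convex set of joint policies whose entries are all at least $p_{\min}/2$.

**Definition 1 (Weak feedback).** Feedback is *weak* if $\Phi$ is $\frac12$-Lipschitz on $\mathcal P$ for every group and every $\theta\in\Theta$.

Lemma 2 shows that this holds in every symmetric game when $\beta\le\beta_0(|\mathcal S|,|\mathcal A|,\gamma,L)$, a threshold independent of $n$.

Unless stated otherwise, the constants $c,C,K,n_0$, and those in $O(\cdot)$, depend only on $|\mathcal S|,|\mathcal A|,\gamma,\beta,L,\rho$. In particular, they do not depend on $n$, $k$ or $\mathcal T$.

## 5 The Cost of Disentangling Altruism and Intrinsic Rewards

We first find preferences that nearly explain the same policies. We then show that their exact equilibria are close too. Proofs are in Appendix A.

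### 5.1 Trading Altruism for Intrinsic Reward

Take $W:\mathcal S\to\mathbb R$ and $\mathbf d\in\mathbb R^m$ with $\sum_id_i=0$. The *transfer* of $\theta$ by $\mathbf d$ along $W$ is
$$\lambda_i'=\lambda_i+d_i,\qquad r_i'(s,a)=r_i(s,a)-d_iW(s).$$
Substituting into $\bar R_i$ shows that, at any fixed joint policy, the effective reward changes by the state function
$$\xi_i=d_i\,(w_i-W)-\frac{\lambda_i+d_i}{n-1}\,W\sum_{j\in\mathbf g\setminus i}d_j,\tag{2}$$
where $w_i$ is computed before the transfer. The last sum is at most $(k+1)\|\mathbf d\|_\infty$ in absolute value. A transfer is therefore almost invisible if $W$ is close to the welfare of every group. One candidate is
$$W_\theta(s)=\frac1n\sum_{j\le n}\langle\operatorname{softmax}(\beta r_j(s,\cdot)),r_j(s,\cdot)\rangle .$$

The main inference method of [17] scores preferences by the Policy Stability Gap
$$\Delta^{\rm PSG}_\theta(\boldsymbol\pi)=\max_i\sum_sD_{\rm KL}\big(\pi_i(\cdot\mid s)\,\|\,\operatorname{softmax}(\beta\bar Q_i^{\boldsymbol\pi}(s,\cdot))\big),$$
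where $\bar Q_i^{\boldsymbol\pi}$ is the regularised Q-function of $\boldsymbol\pi$, averaged over the partners' actions.

**Proposition 1.** *Let $\|\theta\|_\infty\le L$, and let $\theta'$ be a transfer of $\theta$ along $W_\theta$ with $\|\mathbf d\|_\infty\le1/(L+1)$. In every symmetric game and every group, every QRE $\boldsymbol\pi$ of $\theta$ satisfies*
$$\Delta^{\rm PSG}_{\theta'}(\boldsymbol\pi)\le C\,\|\mathbf d\|_\infty^2\,\frac{k^2+n}{n^3}.$$

With one spare agent, the gaps of all $n+1$ groups sum to $O(1/n)$. A likelihood that exponentiates these gaps with a fixed concentration parameter is thus asymptotically flat along an $n$-dimensional family of preferences, even when the policies are known exactly.

### 5.2 Well-Conditioned Equilibria

A small gap need not imply a nearby equilibrium. If $I-J$ is nearly singular, a tiny change of preferences can move the whole group. The next result shows that this cannot happen throughout a box, for any fixed $\beta$.

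**Proposition 2.** *Let $n\ge n_0$. For every symmetric game and every box, there are preferences $\theta^*$ within $\rho/4$ of the centre, and a QRE $\boldsymbol\pi^0$ of the group $\{1,\dots,n\}$ under $\theta^*$, such that $\|(I-J(\boldsymbol\pi^0))^{-1}\|\le K$.*

The proof rescales all value functions while keeping the equilibrium fixed. This essentially multiplies $J$ by a scalar. Only boundedly many eigenvalues of $J$ are large, so some scalar keeps all of them away from $1$.

### 5.3 The Lower Bound

**Theorem 1.** *There are $c>0$ and $n_0$ such that the following holds for every $n\ge n_0$, every symmetric game, every box, $\varepsilon\le c$ and $\delta\le1/4$. Assume that* (a) *$k\le c\sqrt n$, or* (b) *feedback is weak. Then*
$$N^*(\varepsilon,\delta)\ \ge\ c\,\frac{n^3}{k^2\varepsilon^2}\,\log\frac n\delta .$$
*Moreover, for any learner with at most $cn^3/(k^2\varepsilon^2)$ observations, there is an instance on which the expected fraction of agents with $|\hat\lambda_i-\lambda_i|>\varepsilon$ is at least $1/3$.*

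Case (a) covers the pool of $n+1$ agents in [17], with no restriction on $\beta$.

**Intuition.** Transfer $\varepsilon$ of altruism from one agent to another. Near a well-conditioned equilibrium, regrouping moves average welfare by $O(k/n)$, so the effective rewards of these two agents move by $O(\varepsilon k/n)$. Their influence is $O(n^{-1/2})$, so their policies move by $O(\varepsilon kn^{-3/2})$.

The remaining agents are directly affected only when exactly one of the two is benched. Their combined reactions can then be much more informative than the pair's own behaviour. However, a bench of size $k$ separates at most $k$ disjoint pairs at once, which cancels this advantage.

The same instances obstruct the recovery of intrinsic rewards.

**Corollary 1.** *Suppose $|\mathcal S|\ge2$. After adjusting $c$ and $n_0$, the first bound of Theorem 1 also holds, under the same assumptions, for estimating every $r_i$ within $\varepsilon$ in sup-norm up to an additive constant.*

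A learner could also try changing the environment, as in [10].

**Corollary 2.** *Let $\beta\le\beta_0$, $n\ge n_0$, $\varepsilon\le c$ and $\delta\le1/4$. Suppose that in each round the learner may also choose any symmetric kernel on $(\mathcal S,\mathcal A)$, and that agents play its QRE. On every box, the required budget is at least $c\,n^3\log(n/\delta)/((k^2+n)\varepsilon^2)$.*

## 6 A Game Attaining the Bound

A matching game must give each agent influence of order $n^{-1/2}$ throughout the box. Majority voting fails, because a small common shift in rewards makes the vote one-sided. We instead wrap the vote count around a circle.

**The rotating game.** Actions are $0$ and $1$. There is one decision state $o$, and there are three outcome states, labelled by the complex cube roots of unity $\zeta$. Outcome states lead back to $o$. With $\omega=n^{-1/2}$, set
$$\mathcal T(\zeta\mid o,\mathbf a)=\frac13+\frac16\operatorname{Re}\Big(\zeta\,e^{\mathrm i\omega\sum_ja_j}\Big).$$

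**Theorem 2.** *For every $\beta>0$ and $\gamma\in(0,1)$ there are $\rho,C>0$ with the following property. For all $n\ge12$ and $1\le k\le n$, the rotating game admits a box of radius $\rho$, with $L=1$ and weak feedback, on which*
$$N^*(\varepsilon,\delta)\le C\,\frac{n^3}{k^2\varepsilon^2}\log\frac n\delta\qquad\text{for all }\varepsilon\le1,\ \delta\le1/4.$$
*The learner uses a bounded number of groups fixed in advance, at most twelve when $k\le n/12$.*

Theorem 1(b) applies to this box, so the two bounds agree up to constants for large $n$ and small $\varepsilon$. Every outcome has probability at least $1/6$, so ordinary trajectories achieve the same rate.

**Intuition.** Some benches mainly alter the expected vote count. They rotate an agent's influence and reveal how much it values each outcome. Other benches mainly alter what its partners have at stake. The resulting change in the agent's behaviour reveals its altruism.

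## 7 Conclusion

In symmetric games with fixed state and action sets, the best achievable cost of inferring altruism with one spare agent is of order $n^3\log n/\varepsilon^2$. No improvement in inference or group selection lowers this worst-case order. A larger pool can: in the regimes of Theorem 1, $k$ spare agents divide the optimal cost by $k^2$.

Some cases remain open. For strong feedback and $k\gg\sqrt n$, we prove only Proposition 1. Our constants depend on $|\mathcal S|$, so the rates do not cover families in which each added player brings its own state coordinate, as in Overcooked. We also make no claim that the corollaries are tight, or that the estimator of Theorem 2 is computationally efficient.

## A Omitted proofs

### A.1 Smoothness of best responses

Write $\partial_j$ for the derivative with respect to $\pi_j$ along the simplex. Note that $\mathcal T_i$, $w_i$ and $\Phi_i$ do not depend on $\pi_i$.

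**Lemma 1.** *On $\mathcal P$,*
$$\partial_j\mathcal T_i,\ D_i=O(n^{-1/2}),\qquad \partial_j\partial_l\mathcal T_i,\ \partial_jD_i=O(n^{-1}),\qquad \partial_j\partial_lD_i=O(n^{-3/2}).$$

*Proof.* We may assume $n\ge6$. Since $\mathcal T_i$ is affine in each $\pi_j$, we may also assume $j\ne l$. Fix $s,s'$. By symmetry, $\mathcal T(s'\mid s,\cdot)$ is a $[0,1]$-valued function of the action histogram. The law of this histogram is the convolution of the individual action laws.

Up to bounded linear combinations, each derivative replaces one player's law by a difference $\delta_a-\delta_b$ of point masses. Passing from $\mathcal T_i$ to $D_i$ does the same. There are at most three such differences. Split the unaffected players into three blocks, each of size $\ell\ge\lfloor(n-3)/3\rfloor$, and assign one block to each difference. The $\ell_1$ norm is submultiplicative under convolution, so it suffices to prove
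$$\|(\delta_a-\delta_b)*\nu\|_1=O(\ell^{-1/2})$$
for the histogram law $\nu$ of a block.

Each player's law is a mixture that puts weight $p_{\min}$ on a fair coin between $a$ and $b$. Condition on the set of $X\sim\mathrm{Bin}(\ell,p_{\min})$ players who use the coin, and on the other players' actions. The conditional norm is the $\ell_1$ distance between $\mathrm{Bin}(X,\frac12)$ and its unit shift. By unimodality this is twice the largest atom, which is at most $2/\sqrt{X+1}$. Finally,
$$\mathbb E(X+1)^{-1/2}\le(\mathbb E(X+1)^{-1})^{1/2}\le((\ell+1)p_{\min})^{-1/2}.\qquad\square$$

**Lemma 2.** *The following hold on $\mathcal P$.*

(a) *$\Phi_i=\operatorname{softmax}(\beta r_i)+O(n^{-1/2})$, $\ \partial_j\Phi_i=O(n^{-1})$ and $\partial_j\partial_l\Phi_i=O(n^{-3/2})$. Consequently, $\|J(\boldsymbol\pi)-J(\boldsymbol\pi')\|_F\le C\|\boldsymbol\pi-\boldsymbol\pi'\|$.*

(b) *Consider two assignments of preferences to the $n$ players. Suppose that, at $\boldsymbol\pi$, the two effective rewards of player $i$ differ by a state function of sup-norm at most $\xi$. Then, at $\boldsymbol\pi$,*
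$$\Phi_i-\Phi_i'=O(\xi n^{-1/2}),\qquad\partial_j\Phi_i-\partial_j\Phi_i'=O(\xi n^{-1}+n^{-3/2}).$$

(c) *Feedback is weak whenever $\beta\le\beta_0(|\mathcal S|,|\mathcal A|,\gamma,L)$.*

*Proof.* The derivative in $V$ of the Bellman operator is $\gamma$ times a stochastic matrix. By the implicit function theorem, $\mathcal V$ is smooth. Its first two derivatives are therefore bounded on the compact convex set of bounded rewards and kernels, which does not depend on $n$.

(a) The map $w_i$ is affine, with $\partial_jw_i=O(1/n)$. Lemma 1 and the chain rule give $\partial_jV_i=O(n^{-1/2})$ and $\partial_j\partial_lV_i=O(n^{-1})$. By the product rule, $D_iV_i$ and its first and second derivatives have orders $n^{-1/2}$, $n^{-1}$ and $n^{-3/2}$. The softmax in (1) has bounded derivatives, which gives the three estimates. Each of the $n^2$ blocks of $J$ then changes by at most $Cn^{-3/2}\sum_l|\pi_l-\pi_l'|\le Cn^{-1}\|\boldsymbol\pi-\boldsymbol\pi'\|$.

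(b) The difference $r_i-r_i'$ depends only on the state, so it cancels in (1). Also $V_i-V_i'=O(\xi)$, which gives the first estimate. For the second, write
$$\partial_jV_i=\partial_R\mathcal V\cdot\lambda_i\partial_jw_i+\partial_P\mathcal V\cdot\partial_j\mathcal T_i.$$
The first term is $O(1/n)$ under both assignments, and the second terms differ by $O(\xi n^{-1/2})$. Hence $\partial_j(D_iV_i)$ changes by $O(\xi/n+n^{-3/2})$. The change in the softmax derivative contributes only $O(\xi n^{-3/2})$.

(c) Let $\beta\le1$. Replacing $(\beta,r)$ by $(1,\beta r)$ leaves $\Phi$ unchanged, and $\mathcal P$ is contained in the corresponding set for $\beta=1$. We may thus use the constants for $\beta=1$, with rewards of size $O(\beta)$. Since $\mathcal V(0,P)=\log|\mathcal A|/(1-\gamma)$ for every kernel $P$, we get $V_i=\text{const}+O(\beta)$ and $\partial_jV_i=O(\beta n^{-1/2})$. As $\partial_jD_i$ annihilates constants, $\partial_j\Phi_i=O(\beta/n)$. So $\|J\|\le C\beta$, with $C$ independent of $\beta$ and $\rho$. $\square$

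**Proof of Proposition 1.** By Lemma 2(a), each QRE policy is within $O(n^{-1/2})$ of $\operatorname{softmax}(\beta r_j)$. Any group differs from $\{1,\dots,n\}$ in at most $k$ members. Therefore
$$w_i=W_\theta+O(k/n+n^{-1/2}),\tag{3}$$
and (2) gives $\xi_i=O(\|\mathbf d\|_\infty(k/n+n^{-1/2}))$.

Under $\theta$ we have $\pi_i=\operatorname{softmax}(\beta\bar Q_i^{\boldsymbol\pi})$. The transfer changes $\bar Q_i^{\boldsymbol\pi}$ by a state function plus
$$\gamma D_i(I-\gamma\mathcal T^{\boldsymbol\pi})^{-1}\xi_i=O(n^{-1/2}\|\xi_i\|_\infty).$$
The KL divergence between two softmax distributions is at most a constant times the squared sup-distance of their arguments. $\square$

### A.2 Conditioning

**Lemma 3.** *Let $B$ be a square matrix of any dimension with $\|B\|_F\le b$, and let $0<h\le1/2$. Some $t\in[1-h,1]$ satisfies $\|(I-tB)^{-1}\|\le K(b,h)$.*

*Proof.* Put $B$ in Schur form $\Lambda+U$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Both have Frobenius norm at most $b$, so at most $4b^2$ eigenvalues $\nu$ have $|\nu|\ge1/2$. Choose $t\in[1-h,1]$ at distance at least $h/(8b^2+2)$ from $\operatorname{Re}(1/\nu)$ for each of them. Every eigenvalue then satisfies $|1-t\nu|\ge h/(16b^2+4)$.

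Write $I-tB=(I-t\Lambda)(I-U')$. Here $U'$ is strictly upper triangular, with $\|U'\|_F\le b':=b(16b^2+4)/h$. Partition the indices greedily into maximal consecutive intervals whose diagonal blocks in $U'$ have Frobenius norm at most $1/2$. By maximality, the rows of each interval except the last carry squared norm greater than $1/4$. So there are $\ell\le4b'^2+1$ intervals.

Split $U'=U_0+U_1$ into its block diagonal and the remainder. Then $\|(I-U_0)^{-1}\|\le2$. The matrix $Z=(I-U_0)^{-1}U_1$ satisfies $Z^\ell=0$ and $\|Z\|\le2b'$. Since $I-U'=(I-U_0)(I-Z)$, we obtain $\|(I-U')^{-1}\|\le2\sum_{j<\ell}(2b')^j$. $\square$

**Proof of Proposition 2.** All indices range over $\{1,\dots,n\}$.

*Step 1: making effective rewards adjustable.* Start at the centre, and add $\rho/4$ or $-\rho/4$ to all $\lambda_i$. For one of the two signs, $|1+\sum_i\mu_i|\ge\rho/4$. Consider the linear system
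$$x_i+\mu_i\sum_{j\ne i}x_j=y_i .\tag{4}$$
Summing gives $(1+\sum_i\mu_i)\sum_jx_j=\sum_iy_i+\sum_i\mu_ix_i$. Hence $|\sum_jx_j|\le C(n\|y\|_\infty+\|x\|_\infty)$. Substituting back yields $\|x\|_\infty\le C\|y\|_\infty+C\|x\|_\infty/n$. For $n\ge n_0$, system (4) is therefore invertible, with $\|x\|_\infty\le C\|y\|_\infty$.

*Step 2: rescaling values.* Take any QRE $\boldsymbol\pi^0$, with values $V_i$, and put $f_i(s,a)=V_i(s)-\gamma\mathcal T_iV_i(s,a)$. The Bellman equation reads $\bar R_i=\beta^{-1}\log\pi_i^0+f_i$. For each $s$, solve (4) with $y_i(s)=\langle\pi_i^0(\cdot\mid s),f_i(s,\cdot)\rangle$, and define
$$r_i^t=r_i+(t-1)(f_i-y_i+x_i).$$
The bracket $f_i-y_i+x_i$ has mean $x_i$ under $\pi_i^0$. By (4), the new effective reward at $\boldsymbol\pi^0$ is thus $\beta^{-1}\log\pi_i^0+tf_i$. So $\boldsymbol\pi^0$ remains a QRE, now with values $tV_i$. For a small constant $h$ and all $t\in[1-h,1]$, rewards move by at most $\rho/4$.

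*Step 3: choosing the scale.* Differentiating the Bellman equation at $\boldsymbol\pi^0$ gives
$$\partial_jV_i^t=(I-\gamma\mathcal T^{\boldsymbol\pi^0})^{-1}\Big[\lambda_i\partial_jw_i^t+t\gamma\sum_a\pi_i^0(a\mid\cdot)\,(\partial_j\mathcal T_i)V_i(\cdot,a)\Big].$$
The block $\partial_j\Phi_i$ is the softmax derivative applied to $\beta\gamma[t(\partial_jD_i)V_i+D_i\partial_jV_i^t]$. That softmax derivative is determined by $\pi_i^0$. Every term is therefore proportional to $t$, except the one containing $\partial_jw_i^t$, which is $O(n^{-3/2})$.

It follows that $J=tB+E_t$, where $B$ does not depend on $t$, $\|B\|_F\le C$ and $\|E_t\|_F\le Cn^{-1/2}$. Choose $t$ by Lemma 3. For $n\ge n_0$, the perturbation $E_t$ at most doubles the norm of the inverse. $\square$

### A.3 The lower bounds

**Proof of Theorem 1.**

*Step 1: a cube of preferences.* Let $\mathbf g_0=\{1,\dots,n\}$. In case (a), take $\theta^*$ and $\boldsymbol\pi^0$ from Proposition 2. In case (b), take the centre of the box and its QRE in $\mathbf g_0$. Let $\Phi^*$ be the corresponding response map, and $J^*$ its Jacobian at $\boldsymbol\pi^0$. Set
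$$W(s)=\frac1n\sum_{j\le n}\langle\pi_j^0(\cdot\mid s),r_j^*(s,\cdot)\rangle .$$

Form $M=\lfloor m/2\rfloor\in[n/2,n]$ disjoint pairs $\{2q-1,2q\}$. For $\sigma\in\{0,1\}^M$, let $\theta^\sigma$ be the transfer of $\theta^*$ along $W$ with
$$d_{2q-1}=-d_{2q}=3\varepsilon\sigma_q,$$
and with $d_m=0$ if $m$ is odd. For $\varepsilon\le c$, all $\theta^\sigma$ lie in $\Theta$. Write $\Phi^{\sigma,\mathbf g}$ for their response maps.

For each group $\mathbf g$, fix a bijection with $\mathbf g_0$ that fixes the *incumbents* $\mathbf g\cap\mathbf g_0$. We use it to compare joint policies across groups. The other members of $\mathbf g$ are *newcomers*. There are at most $k$ of them, and $|\sum_{j\in\mathbf g\setminus i}d_j|=O(k)$. So, for all $\sigma$, $\mathbf g$ and $i\in\mathbf g$,
$$\sum_j|\pi_j-\pi_j^0|=O(k)\quad\Longrightarrow\quad w_i=W+O(k/n).\tag{5}$$

*Step 2: equilibria for all groups.* Let $\tilde{\boldsymbol\pi}^{\mathbf g}$ assign $\pi_j^0$ to incumbents and $\operatorname{softmax}(\beta r_j^*)$ to newcomers. This profile does not depend on $\sigma$, and it satisfies the premise of (5).

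By (5), an incumbent's effective rewards under $(\theta^\sigma,\mathbf g)$ and $(\theta^*,\mathbf g_0)$ differ at this profile by a state function of size $O(k/n)$. Use Lemma 2(b) to pass from $\Phi^{\sigma,\mathbf g}$ to $\Phi^*$, then Lemma 2(a) to pass from $\tilde{\boldsymbol\pi}^{\mathbf g}$ to $\boldsymbol\pi^0$. For incumbents $i$, this gives
$$\Phi_i^{\sigma,\mathbf g}(\tilde{\boldsymbol\pi}^{\mathbf g})-\tilde\pi_i^{\mathbf g}=O(k/n),\qquad \partial_j\Phi_i^{\sigma,\mathbf g}(\tilde{\boldsymbol\pi}^{\mathbf g})-J^*_{ij}=O(kn^{-3/2}).$$
For newcomers, Lemma 2(a) bounds the same quantities by $O(n^{-1/2})$ and $O(n^{-1})$. Summing squares,
$$\|\Phi^{\sigma,\mathbf g}(\tilde{\boldsymbol\pi}^{\mathbf g})-\tilde{\boldsymbol\pi}^{\mathbf g}\|+\|J^{\sigma,\mathbf g}(\tilde{\boldsymbol\pi}^{\mathbf g})-J^*\|_F\le Ck/\sqrt n.\tag{6}$$

We claim that there are a set $\mathcal U_{\mathbf g}\subseteq\mathcal P$, containing $\tilde{\boldsymbol\pi}^{\mathbf g}$ and independent of $\sigma$, and QREs $\boldsymbol\pi^{\sigma,\mathbf g}\in\mathcal U_{\mathbf g}$, such that
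$$\|\boldsymbol\pi-\boldsymbol\pi^{\sigma,\mathbf g}\|\le C\|\boldsymbol\pi-\Phi^{\sigma,\mathbf g}(\boldsymbol\pi)\|\qquad\text{for all }\boldsymbol\pi\in\mathcal U_{\mathbf g}.\tag{7}$$
In case (b), this is the contraction principle on $\mathcal U_{\mathbf g}=\mathcal P$.

In case (a), let $\mathcal U_{\mathbf g}$ be the Euclidean ball of radius $\tau\le p_{\min}/2$ around $\tilde{\boldsymbol\pi}^{\mathbf g}$, within the affine hull of joint policies. Define
$$G(\boldsymbol\pi)=\boldsymbol\pi-(I-J^*)^{-1}\big(\boldsymbol\pi-\Phi^{\sigma,\mathbf g}(\boldsymbol\pi)\big).$$
Its derivative is $(I-J^*)^{-1}(J^{\sigma,\mathbf g}(\boldsymbol\pi)-J^*)$. By (6) and Lemma 2(a), this has norm at most $KC(k/\sqrt n+\tau)$ on the ball. Also, $G$ moves the centre by at most $KCk/\sqrt n$. Choose $\tau$, and then $c$, so that these two quantities are at most $1/2$ and $\tau/2$. Then $G$ is a $\frac12$-contraction of the ball into itself. Its fixed point is a QRE, and (7) holds with constant $2K$.

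These QREs define our instances. By (6), (7) and Cauchy–Schwarz, they satisfy the premise of (5).

*Step 3: neighbouring instances.* Let $\sigma^q$ be $\sigma$ with bit $q$ flipped. Then $\theta^{\sigma^q}$ is a transfer of $\theta^\sigma$ supported on pair $q$. Say that $\mathbf g$ *splits* $q$ if it contains exactly one member of that pair. Evaluate (2) at $\boldsymbol\pi^{\sigma,\mathbf g}$.

- For a member of the pair, (5) gives $\xi_i=O(\varepsilon k/n)$.
- For any other agent, $\xi_i=O(\varepsilon/n)$ if $\mathbf g$ splits $q$, and $\xi_i=0$ otherwise.

Apply Lemma 2(b), and then (7) for $\sigma^q$ at $\boldsymbol\pi=\boldsymbol\pi^{\sigma,\mathbf g}$. This yields
$$\|\boldsymbol\pi^{\sigma,\mathbf g}-\boldsymbol\pi^{\sigma^q,\mathbf g}\|^2\le C\varepsilon^2\Big(\frac{k^2}{n^3}+\frac{\mathbf 1[\mathbf g\text{ splits }q]}{n^2}\Big).\tag{8}$$

Actions are independent given the state, and KL divergence is at most $\chi^2$ divergence. So the divergence of one observation is at most $1/p_{\min}$ times (8). A group splits at most $k$ pairs, so the sum of these divergences over $q$ is at most $C\varepsilon^2k^2/n^2$, for every query.

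Let $\mathbb P_\sigma$ be the law of the transcript of a learner with budget $N$. The chain rule, with all expectations taken under the same $\mathbb P_\sigma$, gives
$$\frac1M\sum_qD_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^q})\le CN\varepsilon^2\frac{k^2}{n^3}\qquad\text{for every }\sigma.\tag{9}$$

*Step 4: testing.* The events $E_\sigma=\{\|\hat\lambda-\lambda^\sigma\|_\infty\le\varepsilon\}$ are disjoint. A successful learner has $\mathbb P_\sigma(E_\sigma)\ge1-\delta$, and hence $\sum_q\mathbb P_\sigma(E_{\sigma^q})\le\delta$. After reindexing, the average of $\mathbb P_{\sigma^q}(E_\sigma)$ over all $(\sigma,q)$ is at most $\delta/M$. By data processing,
$$D_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^q})\ge(1-\delta)\log\frac1{\mathbb P_{\sigma^q}(E_\sigma)}-\log2 .$$
By Jensen's inequality, the average of the right side is at least $\frac34\log(M/\delta)-\log2\ge\frac14\log(n/\delta)$. Comparing with (9) proves the first claim.

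If $N\le cn^3/(k^2\varepsilon^2)$, then (9) and Pinsker's inequality make the average total variation between neighbours at most $1/10$. For an agent in pair $q$, the error probabilities under $\sigma$ and $\sigma^q$ sum to at least one minus their total variation. The expected fraction of errors, averaged over $\sigma$, is thus at least $\frac{2M}m\cdot\frac9{20}\ge\frac13$. $\square$

**Proof of Corollary 1.** Write $\operatorname{span}f=\max f-\min f$. Add $\rho/2$ or $-\rho/2$ to all rewards of the centre in one state. This shifts $W_\theta$ in that state by the same amount, so one sign gives $\operatorname{span}W_\theta\ge\rho/2$. As $W_\theta$ is Lipschitz in $\theta$, there is a sub-box of constant radius on which $\operatorname{span}W_\theta\ge\rho/4$.

Run the preceding proof in this sub-box. Since $W=W_{\theta^*}+O(n^{-1/2})$, we have $\operatorname{span}W\ge\rho/8$. Replace the step $3\varepsilon$ by $40\varepsilon/\rho$. Any two vertices of the cube then give some agent rewards whose difference has span at least $5\varepsilon$. The success events are again disjoint, and Step 4 applies. $\square$

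**Proof of Corollary 2.** By Lemma 2(c), (7) holds on $\mathcal P$ for every symmetric kernel. Let $\theta^*$ be the centre, and build the cube along $W=W_{\theta^*}$, which does not depend on the kernel. Since $W_{\theta^\sigma}=W+O(k/n)$, estimate (3) replaces (5). Steps 3 and 4 then hold with $k^2+n$ in place of $k^2$. $\square$

### A.4 The upper bound

**Proof of Theorem 2.** We choose a small $\eta\in(0,1/4]$ and then $\rho\le\eta$. In Steps 1–4, implicit constants depend only on $\beta$ and $\gamma$, and not on $\eta$ or $\rho$. In expressions $O(\cdot)+\mathrm iO(\cdot)$, both terms are real. Assume first that $k\le n/12$.

*Step 1: the box and the groups.* At the centre of the box, an agent of *type* $(z,u)\in\{0,1,\mathrm i\}\times\{-1,0,1\}$ has
$$\lambda=0,\qquad r(o,a)=ua,\qquad r(\zeta,a)=4\eta\operatorname{Re}(\bar\zeta z).$$
Let $\kappa=\min(k,\lfloor\sqrt n\rfloor)$ and $\phi=\kappa\omega\le1$. Then $\kappa^2\ge k$, and $\phi\ge1/2$ whenever $\kappa<k$.

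A *design* consists of six benches $B_{z,u}$, indexed by
$$(0,0),\ (0,1),\ (0,-1),\ (1,0),\ (1,1),\ (\mathrm i,0).$$
Bench $B_{z,u}$ has $\kappa$ agents of type $(z,u)$ that belong to no other bench. Its other $k-\kappa$ agents have type $(z,0)$ and are shared by the benches with the same $z$.

We use two designs on disjoint sets of agents, which takes at most $12k\le n$ agents. Everyone else has type $(0,0)$. Each agent plays in all six groups of at least one design.

*Step 2: equilibrium equations.* For a real function $f$ on outcomes, put $\hat f=\frac16\sum_\zeta\zeta f(\zeta)$. Its expectation after a joint action in $o$ is a constant plus $\operatorname{Re}(\hat fe^{\mathrm i\omega\sum_ja_j})$. Constant functions have $\hat f=0$.

Actions in outcome states do not affect transitions. There, agent $j$ plays $\operatorname{softmax}(\beta r_j(\zeta,\cdot))$ in every group. Let $x_j$ be the transform of its expected intrinsic reward in those states, and $h_j$ the transform of its entropy divided by $\beta$. On the box, $x_j=\eta z_j+O(\rho)$ and $h_j=O(\rho)$.

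Let $p_{\mathbf g,j}=\pi_{\mathbf g,j}(1\mid o)$, and define
$$\chi(p)=1-p+pe^{\mathrm i\omega},\qquad\psi_{\mathbf g,i}=(e^{\mathrm i\omega}-1)\prod_{j\in\mathbf g\setminus i}\chi(p_{\mathbf g,j}).$$
For a group with bench $B$, equation (1) becomes
$$\beta^{-1}\operatorname{logit}p_{\mathbf g,i}=b_i+\gamma\operatorname{Re}(\psi_{\mathbf g,i}\hat V_{\mathbf g,i}),\qquad\hat V_{\mathbf g,i}=y_i-\mu_iX_B,\tag{10}$$
where
$$b_i=r_i(o,1)-r_i(o,0),\qquad y_i=x_i+h_i+\mu_i\sum_{j\le m,\,j\ne i}x_j,\qquad X_B=\sum_{j\in B}x_j.$$

Direct calculation gives
$$|\chi(p)|^2=1-2p(1-p)(1-\cos\omega),\qquad\arg\chi(p)=\tfrac\omega2+\arctan\big((2p-1)\tan\tfrac\omega2\big).\tag{11}$$
Hence $|\psi_{\mathbf g,i}|\asymp\omega$ and $|\partial\psi_{\mathbf g,i}/\partial p_{\mathbf g,j}|\le1/n$. The derivatives of $\log|\chi|$ and $\arg\chi$ are $O(\omega^2)$ and $O(\omega)$.

At an arbitrary joint policy, the best response in $o$ obeys the first equation of (10) with $\hat V_i=x_i+h_i+\lambda_i\hat w_i$. This quantity is $O(\eta)$, and its derivatives are $O(\eta/n)$. All blocks of $J$ are thus $O(\eta/n)$. For small $\eta$, feedback is weak and each QRE is unique.

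*Step 3: how benches move influence.* Suppose $\mathbf g'$ arises from $\mathbf g$ by replacing $\ell$ agents. Put $\Sigma=\sum_{j\in\mathbf g\cap\mathbf g'}|p_{\mathbf g,j}-p_{\mathbf g',j}|$. For a common member, $\psi$ changes by at most $(\Sigma+\ell)/n$, and $\hat V$ by $O(\eta\ell/n)$. Summing (10) over common members gives $\Sigma\le C\eta(\Sigma+\ell)$, so $\Sigma=O(\eta\ell)$.

Also $p_{\mathbf g,j}=\bar p_{u_j}+O(\eta)$, where $\bar p_u=(1+e^{-\beta u})^{-1}$. Consequently, for a common member $i$,
$$\frac{\psi_{\mathbf g',i}}{\psi_{\mathbf g,i}}=\frac{\prod_{j\in\mathbf g'\setminus\mathbf g}\chi(\bar p_{u_j})}{\prod_{j\in\mathbf g\setminus\mathbf g'}\chi(\bar p_{u_j})}\,\exp\big(O(\eta\ell\omega^2)+\mathrm iO(\eta\ell\omega)\big).\tag{12}$$

Fix an agent $i$ and a design in which it always plays. Write $\psi_{z,u}$ for its value of $\psi$ under bench $B_{z,u}$. For small $\eta$, the following hold.

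**(G1)** For $u=\pm1$, $\ \psi_{0,u}/\psi_{0,0}=1-A_u-\mathrm iuA_u'$, where $A_u\asymp\phi^2$ and $A_u'\asymp\phi$ are positive.

**(G2)** For all six benches, $\psi_{z,u}/\psi_{0,0}=1+O(\phi^2)+\mathrm iO(\phi)$.

**(G3)** For some bench, $|\operatorname{Re}(z\psi_{z,u})|\ge c\,\omega$.

To prove (G1), compare $B_{z,u}$ with $B_{z,0}$ for $u\ne0$. These benches differ in $\kappa$ agents, and the leading factor in (12) is $(\chi(\frac12)/\chi(\bar p_u))^\kappa$. By (11), $|\chi|$ is smallest at $1/2$. Using also $\kappa\omega^2\le\phi^2$, we get
$$\psi_{z,u}/\psi_{z,0}=e^{v-\mathrm iu\alpha},\qquad c\phi\le\alpha\le\phi,\qquad-C\phi^2\le v\le C\eta\phi^2.\tag{13}$$
Since $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,1]$, (G1) follows for small $\eta$.

If $\kappa=k$, then (G2) follows from (11) and (12) with $\ell\le k$. If $\kappa<k$, it follows from $\phi\ge1/2$ and $|\psi|\asymp\omega$.

For (G3), suppose first that $\kappa=k$. Every agent on $B_{1,0}$ and $B_{\mathrm i,0}$ has $u=0$. By (12), the vectors $\psi_{1,0}$ and $\mathrm i\psi_{\mathrm i,0}$ form an angle $\pi/2+O(\eta)$. If instead $\kappa<k$, then (13) shows that $\psi_{1,0}$ and $\psi_{1,1}$ form an angle in $[c,1]$. In both cases we have two vectors of length $\asymp\omega$ whose angle is bounded away from $0$ and $\pi$. One of them has real part at least $c\omega$ in absolute value.

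*Step 4: stability.* Consider the following statistics, for each of the twelve groups and each member $i$: the probabilities $\pi_{\mathbf g,i}(1\mid s)$ in the four states, and
$$\mathbb E\big[e^{\mathrm i\omega\sum_{j\ne i}a_j}\mid o\big]=\psi_{\mathbf g,i}/(e^{\mathrm i\omega}-1).$$
Suppose that $\theta,\theta'\in\Theta$ give statistics that agree within $\epsilon_0$. Write $\Delta$ for the difference between their values of any quantity, and set
$$\Gamma=\max_j\max(|\Delta\lambda_j|,|\Delta x_j|).$$
The differences of the logits and of the $h_j$ are $O(\epsilon_0)$, and $\Delta\psi=O(\omega\epsilon_0)$. On bench $B_{z,u}$ we have $X_B=k\eta z+O(k\rho)$. Since also $|\lambda_i'|\le\rho$,
$$\Delta(\mu_iX_B)=k\eta z\,\Delta\mu_i+O(\rho\Gamma k/n).$$
Subtracting the two copies of (10), with $\psi_{z,u}$ evaluated at $\theta$, gives
$$\frac{\Delta b_i}\gamma+\operatorname{Re}(\psi_{z,u}\Delta y_i)-k\eta\,\Delta\mu_i\operatorname{Re}(z\psi_{z,u})=O(\mathcal E),\qquad\mathcal E:=\epsilon_0+\rho\Gamma kn^{-3/2}.\tag{14}$$

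Write $\psi_{0,0}\Delta y_i=P+\mathrm iQ$ with $P,Q$ real. Subtract the equation for $(0,0)$ from those for $(0,\pm1)$. By (G1),
$$-A_1P+A_1'Q=O(\mathcal E),\qquad-A_{-1}P-A_{-1}'Q=O(\mathcal E).$$
Thus $P=O(\mathcal E/\phi^2)$ and $Q=O(\mathcal E/\phi)$. In particular,
$$|\Delta y_i|=O(\mathcal En^{3/2}/\kappa^2)=O(\mathcal En^{3/2}/k).$$

By (G2), $\operatorname{Re}((\psi_{z,u}-\psi_{0,0})\Delta y_i)=O(\mathcal E)$ for every bench. Subtracting the equation for $(0,0)$ from the one selected by (G3) therefore gives
$$|\Delta\lambda_i|=O\big(\mathcal En^{3/2}/(k\eta)\big).$$
The definition of $y_i$ gives $|\Delta x_i|\le|\Delta y_i|+O(\epsilon_0+|\Delta\lambda_i|+\rho\Gamma)$. These bounds hold for every agent, so
$$\Gamma\le\frac{C_1}\eta\Big(\frac{\epsilon_0n^{3/2}}k+\rho\Gamma\Big)$$
for some $C_1\ge1$. Choosing $\rho=\eta/(2C_1)$ yields
$$\|\lambda-\lambda'\|_\infty\le\frac{2C_1}\eta\cdot\frac{\epsilon_0n^{3/2}}k.\tag{15}$$

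*Step 5: estimation.* Take $N_0$ observations of each group in each state. There are $O(n)$ statistics, each the mean of a bounded observable. By Hoeffding's inequality and a union bound, all empirical means are within $\epsilon_0/2$ of their expectations with probability at least $1-\delta$, provided $N_0\ge C\epsilon_0^{-2}\log(n/\delta)$.

Return the altruism levels of any $\theta'\in\Theta$ whose statistics are within $\epsilon_0/2$ of the empirical ones. On the good event such a $\theta'$ exists, and (15) applies. Taking $\epsilon_0=\eta\varepsilon k/(2C_1n^{3/2})$ proves the theorem for $k\le n/12$.

If $k>n/12$, build the box and designs for $k'=\lfloor n/12\rfloor\ge k/24$. Cover the pool by sub-pools of size $n+k'$, each containing the at most $12k'$ agents used in the designs. Each sub-pool has at least $n/12$ further places, so $24$ sub-pools suffice. Apply the learner to each with failure probability $\delta/24$. $\square$
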